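# Exact Volume Constrained Thresholding in Deterministic Time $O(nN\log^4N+N^{O(1)})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each step of the volume constrained MBO scheme assigns $n$ points to $N$ phases subject to upper and lower bounds on the volumes. We show that every feasible instance of this problem, with arbitrary real coefficients, can be solved exactly and deterministically in $O(nN\log^4N+N^{O(1)})$ arithmetic operations and comparisons. If only $m$ of the point–phase pairs are allowed, $m$ replaces $nN$. The bound is linear in $n$, polynomial in $N$, and independent of the size of the coefficients. The additive term has a large degree, so the result is an asymptotic one for problems with far more points than phases.

## 1 Introduction

The threshold dynamics scheme of Merriman, Bence and Osher [14] moves a network of interfaces by curvature. It diffuses the phases and then gives each point to the phase that is strongest there. Esedoḡlu and Otto [5] recognized the second step as the minimization of a linearized energy. Jacobs, Merkurjev and Esedoḡlu [9] observed that volume constraints turn this minimization into an assignment problem, which they solved with auctions. For upper and lower volume bounds, their guarantee is an error of at most $n\varepsilon$, in a time that is quadratic in $n$ and proportional to $1/\varepsilon$.

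Our aim is to solve the same problem exactly, without randomness, and in little more time than it takes to read the coefficients. The difficulty is that testing one price vector against all the points already costs as much as reading the input, and a search for prices may need polynomially many tests in $N$.

We therefore give each point a lower model of its best offer that involves only two phases at a time. All the models can be evaluated together from sorted lists, without visiting the points. They are improved by multiplicative weights. A single potential, measured against an optimal assignment, pays for all the improvements, however many numerical scales the coefficients contain.

Section 2 reviews earlier algorithms. Section 3 states and proves the main result, Theorem 3.1. Section 4 applies it to curvature flow and to semi-supervised learning, and Section 5 concludes.

### Contributions

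- We solve every feasible instance of the assignment step of [9] exactly and deterministically in $O(m\log^4N+N^{O(1)})$ operations, where $m\le nN$ counts the allowed pairs. The output includes prices and incentives satisfying exact complementary slackness. This replaces the bounds of Propositions 3.1 and 3.2 of [9].

- To our knowledge, this is the first deterministic bound that is linear in $n$ and polynomial in $N$, even for equality constraints. Once $m$ exceeds a fixed power of $N$, it is within a factor $O(\log^4N)$ of the input size.

- The same bound holds when concave rewards on the volumes are added to the objective.

## 2 Previous Work

Propositions 3.1 and 3.2 of [9] bound the upper and lower bound auctions by $O(NU(\log U+N)C/\varepsilon)$ and $O(n^2N^2C/\varepsilon)$. Here $U$ is the largest upper bound, and $C$ accounts for the size of the coefficients and initial prices. With $\varepsilon$-scaling, the authors report an apparent growth of $O(nN(\log n+N)\log(nC/\delta))$ for final error $\delta$, without proof. Krämer and Laux [10] gave exact algorithms based on a vectorial order statistic. These take $O(nN^2(\log n+N))$ operations for equality constraints, and $O(n\log n)$ for volume bounds when $N$ is fixed.

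The problem is also an unbalanced transportation problem. Tokuyama and Nakano [16] obtained the deterministic bound $O(nN^2\log^2n)$ for $n\gg N$, and Brenner [3] improved it to $O(nN^2(\log n+N\log N))$. Deterministic algorithms linear in $n$ are known, but they are at least exponential in $N$; see [3, 19]. With randomization, Tokuyama and Nakano [17] reach expected time $O(nN+N^{2.5}n^{0.5}\log^{1.5}n)$ when all pairs are allowed and the volumes are prescribed. Our bound is not smaller than this expected time. For $n$ above a fixed power of $N$, it comes within $O(\log^4N)$ of it deterministically.

General minimum cost flow algorithms apply to integer coefficients. The deterministic algorithm of [2] takes time $m^{1+o(1)}$ for polynomially bounded data. The recent randomized algorithm of Wice [18] takes expected time $m\log^{O(1)}(m+C)$. Our overhead depends on neither $m$ nor $C$.

Several of our tools come from elsewhere. The weights are those of Littlestone and Warmuth [13], with a floor that plays the role of the sharing step in [7]. Bounding all reweighting under deletions by means of a fixed good solution is the idea of congestion balancing [1]. A lazily refreshed lower model also appears in [18]. Expanders replace cliques in [12], and our clocks use local load balancing as in [6]. Discarding pairs of large reduced cost goes back to Tardos [15], and pruning points near an approximate price vector is in the spirit of [17].

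## 3 Exact Thresholding

Let $X$ be a set of $n$ points, and let $N\ge2$. Each point has a nonempty *list* $A(x)\subset\{1,\dots,N\}$ of allowed phases, with real coefficients $a_i(x)$ for $i\in A(x)$. Set $m=\sum_x|A(x)|$. An *assignment* is a map $\sigma$ with $\sigma(x)\in A(x)$. Given integers $0\le B_i\le U_i$, the problem is

$$\max_\sigma\ \sum_{x\in X}a_{\sigma(x)}(x)\quad\text{s.t.}\quad B_i\le|\sigma^{-1}(i)|\le U_i. \tag{1}$$

With full lists this is problem (28) of [9].

We use a random access machine with words of $O(\log(m+N))$ bits. Real numbers can be added, compared, and multiplied by word-size rationals at unit cost. They are never rounded.

**Theorem 3.1.** *There is a deterministic algorithm that solves any feasible instance of (1) in $O(m\log^4N+N^{O(1)})$ operations. It also returns $p,t\in[0,\infty)^N$ such that*

- *$\sigma(x)$ maximizes $a_i(x)-p_i+t_i$ over $A(x)$ for every $x$;*
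- *$p_i>0$ implies $|\sigma^{-1}(i)|=U_i$, and $t_i>0$ implies $|\sigma^{-1}(i)|=B_i$.*

*An optimal assignment is found within the same bound if $\sum_if_i(|\sigma^{-1}(i)|)$ is added to the objective, where the $f_i$ are concave and can be evaluated at unit cost.*

All implied constants are absolute. We first treat equality constraints, and return to (1) in Section 3.5.

### 3.1 The assignment problem

Until Section 3.5 we consider a feasible instance with $B_i=U_i=V_i$. By adding empty phases, we may assume that $N$ exceeds a large absolute constant.

We may also assume that the coefficients are *generic*: for $i\ne j$, the differences $a_i(x)-a_j(x)$ are distinct for distinct points. To arrange this, number the points, including the auxiliary points added later, and add $\iota\cdot i\cdot x$ to $a_i(x)$. For all small $\iota>0$ the new coefficients are generic, and their optimal assignments are optimal for the old ones. Our algorithm forms only rational linear combinations of the coefficients. It can therefore treat $\iota$ as an infinitesimal, storing pairs of numbers and comparing them lexicographically.

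A point $x$ is *content* at prices $p\in\mathbb R^N$ if $\sigma(x)$ maximizes $a_i(x)-p_i$ over $A(x)$. By linear programming duality, a feasible assignment is optimal if and only if some $p$ makes every point content. We call such prices *optimal*.

Given assignments $\tilde\sigma$ and $\sigma$, each point where they differ defines a *move* $\tilde\sigma(x)\to\sigma(x)$. The moves form a directed multigraph on the phases.

**Lemma 3.2.** *Let $\tilde\sigma$ be an assignment with excess $\Delta=\sum_i(|\tilde\sigma^{-1}(i)|-V_i)^+$. Suppose that at some prices all points outside a set $Y$ are content. Then there is an optimal $\sigma$ such that the moves split into $\Delta$ simple paths and some simple cycles, each cycle containing the move of a point of $Y$.*

*Proof.* Take an optimal $\sigma$ with the fewest moves, and apply flow decomposition. Prices cancel around a cycle. Undoing a cycle of content points would therefore preserve the volumes without lowering the objective, contrary to the choice of $\sigma$. $\square$

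The next lemma shows that it suffices to get most of the points right, even without knowing which ones.

**Lemma 3.3.** *Suppose we are given an integer $H\ge1$ and an assignment $\sigma_0$ that differs from an optimal one at no more than $H$ points. In $O(m+N^3)$ operations we can find an assignment $\tilde\sigma$ and a set $X'$ of at most $N^4H$ points, such that some optimal assignment agrees with $\tilde\sigma$ outside $X'$.*

*Proof.* For $i\ne j$, let $\kappa_{ij}$ be the $(H+1)$st largest value of $a_j(x)-a_i(x)$ over the points with $\sigma_0(x)=i$ and $j\in A(x)$. Put $\kappa_{ij}=-\infty$ if there are too few such points. Linear time selection finds all these numbers.

One of the top $H+1$ points is assigned correctly, so optimal prices satisfy $p_j-p_i\ge\kappa_{ij}$. Find any solution $p$ of these inequalities by the Bellman–Ford algorithm. At most $N(N-1)H$ points are not content at $p$. Moving them to their best phases gives an assignment $\tilde\sigma$ in which all points are content and the excess is at most $N^2H$.

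For each $i\ne j$, put into $X'$ the $N^2H$ points of $\tilde\sigma^{-1}(i)$ with the largest values of $a_j(x)-a_i(x)$, or all eligible points if there are fewer. Take $\sigma$ from Lemma 3.2 with $Y=\varnothing$. At most $N^2H$ points leave any phase. If some $x\notin X'$ moved from $i$ to $j$, then a point $y$ selected for $(i,j)$ would have stayed in $i$. By genericity, exchanging the phases of $x$ and $y$ would improve $\sigma$, which is impossible. $\square$

### 3.2 Portfolios

We now build the lower model for a single point, which we call its *portfolio*. The list $A$ of the point starts with $d\le N$ phases and will shrink. For $g\in\mathbb R^A$, write $\operatorname{osc}g=\max g-\min g$.

Define $\eta$ by $e^\eta=1+10^{-5}$, and let $K=\lceil1/\eta\rceil$. Let $M$ be the power of $4$ with $Kd\le M<4Kd$. The Margulis–Gabber–Galil graph $\Gamma$ is an explicit $8$-regular multigraph on $M$ vertices with second eigenvalue at most $5\sqrt2$. Hence every vertex set $S$ with $|S|\le M/2$ has at least $0.4|S|$ outgoing edges [8, Theorems 8.2 and 2.4]. We discard loops. Applying the expansion bound to the level sets on either side of a median gives

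$$\sum_v|f_v-\bar f|\le2\sum_v|f_v-\operatorname{med}f|\le5\sum_{vv'\in\Gamma}|f_v-f_{v'}|, \tag{2}$$

where $\bar f$ is the mean of $f$. Expansion also gives an integer $\Lambda=O(\log N)$ bounding the diameter of $\Gamma$ for all $d\le N$. Set $\tau=\eta/(16\Lambda)$.

The vertices of $\Gamma$ are called *slots*. Each slot $v$ carries a changing *label* $\ell(v)\in A$, and $\nu_i$ is the number of slots labelled $i$. Each phase $i$ also has $K$ fixed *home* slots, disjoint for different phases. One of them is denoted $v_i$.

The *arcs* of the portfolio are the following ordered pairs of phases, counted with multiplicity:

- $(\ell(v),\ell(v'))$ and $(\ell(v'),\ell(v))$, for each edge $vv'$ of $\Gamma$;
- $(\ell(v),i)$, for each $i\in A$ and each home slot $v$ of $i$.

There are at most $9M\le N^2$ arcs. Ignoring directions, they form a connected graph on $A$. Define

$$\mu(g)=\frac1M\sum_vg_{\ell(v)},\qquad R(g)=\frac1{9M}\sum_{\text{arcs }(j,i)}(g_i-g_j)^+,$$

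$$D(g)=\frac1M\sum_{i\in A}\Big(\nu_i|g_i-\mu(g)|+K(g_i-\mu(g))^+\Big).$$

The lower model is $\mu+R$. It is the value of a fractional assignment in which each slot has mass $1/M$ and passes a ninth of it along each profitable arc leaving it. There are at most nine such arcs per slot, so $\mu+R\le\max g$.

For a home slot $v$ of $i$ we have $(g_i-\mu)^+\le(g_i-g_{\ell(v)})^++|g_{\ell(v)}-\mu|$. Summing and using (2) gives $D\le90R$. Since $\max g-\mu\le(M/K)D$, we obtain

$$D(g)\le90R(g),\qquad \mu(g)+R(g)\le\max g\le\mu(g)+360N\,R(g). \tag{3}$$

We want $\nu_i$ to grow exponentially with the accumulated value of $g_i-\mu(g)$. Computing $\mu(g)$ is too expensive, so each slot keeps a *clock* $c_v$ that estimates its running total. Each phase keeps a *score* $z_i$, measured against the clock of $v_i$, and a rounded copy of the score, the *level* $h_i\in\eta\mathbb Z$.

Let $z_{\min}$ be the largest multiple of $\eta$ with $\varphi:=e^{z_{\min}+\eta}\le1/(2M)$. A score that falls below $z_{\min}$ is immediately *lifted* to $z_{\min}$. Put

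$$\Omega=\sum_{i\in A}e^{h_i},\qquad\alpha_i=\lfloor Me^{h_i-12\eta}\rfloor,\qquad\beta_i=\lfloor Me^{h_i+13\eta}\rfloor,$$

with $\alpha_i=\beta_i=0$ for deleted phases. The portfolio is *settled* if

- (P1) $|c_v-c_{v'}|\le3\tau$ on every edge of $\Gamma$;
- (P2) $|z_i-h_i|\le3\eta$ for all $i\in A$;
- (P3) $|\ln\Omega|\le12\eta$;
- (P4) $\alpha_i\le\nu_i\le\beta_i$ for all $i$.

Condition (P3) implies $\sum\alpha_i\le M\le Me^\eta-d\le\sum\beta_i$, so (P4) can then be met. Initially the clocks are zero, all scores and levels equal the multiple of $\eta$ that gives $\Omega\in[1,e^\eta)$, and the labels satisfy (P4).

Two operations act on a settled portfolio. A *deletion* removes a phase from a list with at least two phases. A *round* has a gain vector $g$ with $\operatorname{osc}g\le\tau$. It adds $g_{\ell(v)}$ to each clock $c_v$ and $g_i-g_{\ell(v_i)}$ to each score $z_i$.

Each operation is followed by Algorithm 1. We allow that algorithm to read clock differences and scores with an error of at most $\tau/2$, provided no score is read as less than $z_{\min}$.

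> **Algorithm 1: Settle**
>
> **Input:** A portfolio after a round or a deletion.
> **Result:** A settled portfolio.
>
> 1. While some edge has $c_v-c_{v'}\ge2.5\tau$, *transfer* $\tau$ from $c_v$ to $c_{v'}$. If $v=v_i$, add $\tau$ to $z_i$. If $v'=v_i$, subtract $\tau$ from $z_i$.
> 2. For each $i$ with $|z_i-h_i|\ge2.5\eta$, set $h_i$ to the multiple of $\eta$ nearest to $z_i$.
> 3. If (P3) fails, *reset*: add to all scores and levels the $\lambda\in\eta\mathbb Z$ that puts $\Omega$ in $[1,e^\eta)$. Then lift all scores and levels below $z_{\min}$ to $z_{\min}$.
> 4. While (P4) fails, choose $i,j$ with $\nu_i>\alpha_i$ and $\nu_j<\beta_j$, such that $\nu_i>\beta_i$ or $\nu_j<\alpha_j$. Relabel one slot from $i$ to $j$.

A deletion, transfer, level change or relabeling counts as one *step*. Initialization and resets count as $M$ steps each. The additions made by a round are not counted, since Section 3.4 performs them in bulk.

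**Proposition 3.4.** *In any finite sequence of operations, every call to Algorithm 1 ends in a settled state. Suppose that at all times a phase $i^*$ of the current list is marked, and that the mark moves $J$ times, always in settled states. Let $E$ be the number of resets. Then, with sums taken over the rounds,*

$$\sum\big(g_{i^*}-\mu(g)\big)+\eta E\le\tfrac14\sum R(g)+O\big((J+1)\log N\big). \tag{4}$$

*The total number of steps is*

$$O\Big(d\log^2N\,\big(1+E+\textstyle\sum R(g)\big)\Big). \tag{5}$$

*Proof.* We begin with the clocks, whose mean we denote by $\bar c$. A transfer occurs only across a true difference of at least $2\tau$. It therefore does not enlarge the range of the clocks, and it lowers $Q=\sum_v(c_v-\bar c)^2$ by at least $2\tau^2$. So line 1 terminates, and (P1) then holds.

The range of the clocks never exceeds $3\tau\Lambda+\tau\le\eta/4$. Hence a round raises $Q$ by at most $\eta MD(g)$. By (3), the number of transfers is $O(M\Lambda^2\sum R(g))$.

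Line 2 changes $h_i$ only if $|z_i-h_i|\ge2\eta$, and a change leaves $|z_i-h_i|\le\eta$. Thus (P2) holds afterwards, and always $h_i\ge z_{\min}$. A reset preserves (P2) and leaves $1\le\Omega\le e^\eta+d\varphi\le e^{2\eta}$. Given (P3), the pair required in line 4 exists, and each relabeling lowers $\sum_i\operatorname{dist}(\nu_i,[\alpha_i,\beta_i])$ by at least one. So the final state is settled.

Next, we prove (4). Define

$$y_i=z_i+c_{v_i}-\bar c,\qquad Z=\sum_{i\in A}\max(e^{y_i},\varphi),\qquad\Phi_i=\ln Z-y_i.$$

We always have $|y_i-z_i|\le\eta/4$. A round adds $\gamma_i:=g_i-\mu(g)$ to $y_i$, and a transfer leaves $y_i$ unchanged. A lift raises $y_i$ to a value below $\ln\varphi$, so it does not change $Z$. Whenever (P2) holds, both $y_i$ and $\max(y_i,\ln\varphi)$ are within $4\eta$ of $h_i$. Therefore

$$|\ln Z-\ln\Omega|\le4\eta. \tag{6}$$

In particular, $0\le\Phi_i\le O(\log N)$ in settled states.

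Consider the $i$th term of $Z$ in a round, and note that $|\gamma_i|\le\eta$. If $\gamma_i\ge0$, then by (P4) the term grows by at most

$$e^{y_i+\eta}\gamma_i\le e^{17\eta}\,\frac{\nu_i+1}M\,\gamma_i\le\frac{(1+18\eta)\nu_i+2}M\,\gamma_i.$$

If $\gamma_i<0$ and $\nu_i\ge1$, then $e^{y_i+\gamma_i}\ge e^{-18\eta}\nu_i/M>\varphi$. The term thus falls by at least $(1-18\eta)\nu_i|\gamma_i|/M$. This last bound is trivial when $\nu_i=0$.

Since $\sum_i\nu_i\gamma_i=0$ and $2\le18\eta K$, the round raises $Z$ by at most $18\eta D(g)$. As $Z\ge e^{-16\eta}$, it raises $\ln Z$ by at most $20\eta D(g)\le R(g)/8$.

Let $Z^+$ and $Z^-$ be the total increase and total decrease of $\ln Z$ over all rounds and deletions. Deletions only lower $Z$, so $Z^+\le\frac18\sum R(g)$. By (6), $\ln Z\in[-4\eta,6\eta]$ at the start and just after each reset, while $|\ln Z|>8\eta$ just before each reset. Hence

$$2\eta E\le Z^++Z^-. \tag{7}$$

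A reset replaces $Z$ by at most $e^\lambda Z+d\varphi$, where $e^\lambda Z\ge e^{-4\eta}$ and $d\varphi\le\eta/2$. It adds at least $\lambda$ to each $y_i$. It therefore raises $\Phi_i$ by at most $\eta$. Summing the changes of $\Phi_{i^*}$ over the $J+1$ periods with a fixed mark gives

$$\sum\gamma_{i^*}\le Z^+-Z^-+\eta E+O((J+1)\log N).$$

Add $\eta E$ to both sides. By (7), the right side is then at most $2Z^++O((J+1)\log N)$, which proves (4).

Finally, we count level changes and relabelings. The resets divide the sequence into $E+1$ *epochs*. During a round and the following line 1, $y_i$ changes by at most $\eta/2$, lifts included. So $z_i$ changes by at most $\eta$, and every level change has size at most $5\eta$.

Give an upward change from level $h_i$ the *cost* $1+Me^{h_i}$. It alters $\alpha_i$ and $\beta_i$ by at most a constant times its cost. Upward changes that are the first level change of their phase in an epoch have total cost $O(M)$ per epoch.

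For any other upward change, consider the last earlier moment at which $z_i\le h_i+\eta$. This is no earlier than the previous change of $h_i$. No lift of $z_i$ has occurred since that moment, because a lift leaves $z_i\le h_i$. Meanwhile $y_i$ has risen from at most $h_i+\frac54\eta$ to at least $h_i+\frac74\eta$. Hence the intervening rounds have $\sum\gamma_i^+\ge\eta/2$.

By (P4), the $i$th summand of $MD(g)$ in each of these rounds is at least

$$(\nu_i+K)\gamma_i^+\ge\tfrac12(1+Me^{h_i})\gamma_i^+.$$

The time intervals belonging to one phase are disjoint. So all upward changes together cost $O\big(M(1+E+\sum D(g))\big)$.

Levels lie in an interval of length $O(\log N)$. The number of downward changes is thus $O(d\log N)$ per epoch, plus five times the number of upward changes. Within an epoch, the total decrease of the $\alpha_i$ and $\beta_i$ exceeds their total increase by at most $O(M)$. The number of relabelings is at most the total variation of these bounds, plus $O(M)$ per reset. Together with (3) and the count of transfers, this proves (5). $\square$

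### 3.3 The elimination algorithm

We now use the portfolios to shrink every list to a single phase, while making few mistakes. Assume $m\ge N^c$, where the absolute constant $c\ge40$ is fixed in Section 3.4. With $m$ held at its initial value, set

$$k=\lfloor m/N^{13}\rfloor,\qquad b=\lfloor k/N^3\rfloor,\qquad\zeta=\lfloor m/N^{37}\rfloor.$$

The algorithm modifies the instance but keeps it feasible. It also keeps a partition of the phases into *parts*, such that each list lies in one part. It works on one part $P$ at a time, whose set of points we call $X_P$.

For the analysis only, we follow an optimal assignment $\sigma$ of the current instance. The phase $\sigma(x)$ is the mark in the portfolio of $x$. For a family $r$ of vectors $r(x)\in\mathbb R^{A(x)}$, define

$$R(r)=\sum_{x\in X_P}R_x(r(x)),\qquad L(r)=\sum_{x\in X_P}\big(\max r(x)-r_{\sigma(x)}(x)\big),$$

$$G(r)=R(r)+\sum_{x\in X_P}\big(\mu_x(r(x))-r_{\sigma(x)}(x)\big).$$

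By (3), $G\le L\le G+360NR$. Suppose that $G(r)\le w$ for some $w>0$. Then

$$R(r)\ge2w\ \Longrightarrow\ \sum_{x\in X_P}\big(r_{\sigma(x)}(x)-\mu_x(r(x))\big)\ge\tfrac12R(r), \tag{8}$$

$$R(r)<2w\ \Longrightarrow\ L(r)\le N^2w. \tag{9}$$

In the first case, $\sigma$ beats the portfolios by enough to pay for a round. In the second, $\sigma$ rarely uses a phase that $r$ rates poorly, so such phases can be deleted.

We use two kinds of families: multiples of $a(x)-q$ for a price vector $q$, and $-\mathbf 1_S$ for $S\subset P$. For the latter,

$$L(-\mathbf 1_S)=\#\{x:\sigma(x)\in S,\ A(x)\not\subset S\}. \tag{10}$$

The algorithm has three subroutines.

**Play($r$)** requires $\operatorname{osc}r(x)\le1$. It gives each $x\in X_P$ a round with $g=\tau r(x)/d_x$, where $d_x$ is the initial size of its list.

**Prune($r,\delta$)** repeats the following as long as possible. It finds an arc of some $x\in X_P$ whose ends differ in $r(x)$ by more than $\delta$, deletes the end with the smaller value from $A(x)$, and settles the portfolio. Every deleted phase is more than $\delta$ below $\max r(x)$. Since the arcs connect $A(x)$, at the end $\operatorname{osc}r(x)\le(N-1)\delta$.

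**Pad($w$)** raises $V_i$ by $w$ for every $i\in P$. Then, for each current part $P'\subset P$, it adds new points with list $P'$ until $P'$ has $\sum_{i\in P'}V_i$ points. The new points have zero coefficients, perturbed as in Section 3.1, and fresh portfolios.

We also need a price vector and a scale that fit the current lists. For $i<j$ in $P$, each arc of a point $x$ between $i$ and $j$ contributes the number $a_i(x)-a_j(x)$. The pair $\{i,j\}$ is *heavy* if it receives at least $3b$ numbers. In that case let $l_{ij}$ and $u_{ij}$ be the $b$th smallest and $b$th largest of them. Define

$$\theta(q)=\max_{\{i,j\}\text{ heavy}}\ \max\big(u_{ij}-(q_i-q_j),\ (q_i-q_j)-l_{ij}\big).$$

An *anchor* is a vector $p\in\mathbb R^P$ with $p_i-p_j=l_{ij}$ along a spanning tree of heavy pairs. We write $\theta=\theta(p)$.

> **Algorithm 2: Elimination**
>
> **Input:** A feasible generic instance with $m\ge N^c$.
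> **Result:** An assignment close to an optimal one.
> **Initialization:** Put all phases in one part and build the portfolios.
>
> While some part $P$ has at least two phases, find a nonempty $S\subsetneq P$ minimizing $G(-\mathbf 1_S)$, and do one of the following.
>
> 1. If $G(-\mathbf 1_S)<k$ and $R(-\mathbf 1_S)\ge2k$, call Play($-\mathbf 1_S$).
> 2. (*Split.*) If $G(-\mathbf 1_S)<k$ and $R(-\mathbf 1_S)<2k$, call Prune($-\mathbf 1_S,0$), replace $P$ by the parts $S$ and $P\setminus S$, and call Pad($N^2k$).
> 3. (*Refinement.*) If $G(-\mathbf 1_S)\ge k$:
>    - (a) Compute an anchor $p$. Call Prune($a-p,N^2\theta$). Set $s=N^3\theta$, and write $r^q=(a-q)/(2s)$.
>    - (b) Find $q\in p+[0,s]^P$ with $G(r^q)\le\zeta$. If $R(r^q)\ge2\zeta$, call Play($r^q$) and repeat (b).
>    - (c) Call Prune($a-q,\theta/N^2$), then Pad($N^8\zeta$).
>
> **Return** the one remaining phase of each original point.

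**Lemma 3.5.** *In a refinement an anchor exists and $\theta>0$. Line 3(a) deletes no marked phase. In line 3(b) a suitable $q$ always exists, and $\operatorname{osc}r^q(x)\le1$. A completed refinement deletes at least $b/N^2$ point–phase pairs.*

*Proof.* At the start, every nonempty $S\subsetneq P$ has

$$L(-\mathbf 1_S)\ge G(-\mathbf 1_S)\ge k. \tag{11}$$

By (10), at least $k$ points have an arc between $S$ and $P\setminus S$. Some pair across this cut then has at least $k/N^2\ge3b$ arcs. So the heavy pairs connect $P$, and an anchor exists.

Each interval $[l_{ij},u_{ij}]$ contains more than $b\ge N^2$ of its numbers, which must come from at least two points. By genericity it has positive length, so $\theta>0$.

Fewer than $3bN^2<k$ arcs have ends that differ in $a(x)-p$ by more than $\theta$. Thus all but fewer than $k$ points satisfy $\operatorname{osc}(a(x)-p)\le N\theta$. Call these points *regular*.

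Let $p^*$ be optimal prices, and sort the numbers $p_i^*-p_i$ for $i\in P$. Suppose two consecutive ones differ by more than $N\theta$, and let $S$ be the set of phases above that gap. At $p^*$, a regular point strictly prefers any allowed phase outside $S$ to any in $S$. So no regular point is counted in (10), contradicting (11). Hence

$$\operatorname{osc}(p^*-p)\le N^2\theta.$$

It follows that $\sigma(x)$ is within $N^2\theta$ of the best phase for $a(x)-p$, and so it survives line 3(a). Both $\sigma$ and $p^*$ remain optimal. After adding a constant on $P$, the vector $p^*$ lies in $p+[0,s]^P$. In every state of the portfolios it satisfies

$$G(r^{p^*})\le L(r^{p^*})=0. \tag{12}$$

After line 3(a) we have $\operatorname{osc}(a(x)-p)\le s$, which gives $\operatorname{osc}r^q(x)\le1$.

For the last claim, take the final $q$, and evaluate $\theta(q)$ with the numbers $l_{ij},u_{ij}$ from the start of the refinement. The difference between $p_i-p_j$ and $q_i-q_j$ is at most $\theta(q)$ on tree pairs, and hence at most $(N-1)\theta(q)$ on all pairs. Therefore $\theta\le N\theta(q)$.

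At the start, the pair attaining $\theta(q)$ had at least $b$ arcs whose ends differ in $a(x)-q$ by at least $\theta/N$. So at least $b/N^2$ points then had $\operatorname{osc}(a(x)-q)\ge\theta/N$. After line 3(c) no point of $X_P$ does, so each of them has lost a phase. $\square$

**Lemma 3.6.** *Consider a call to Pad($w$) together with the Prune that precedes it. The resulting instance is feasible. It has an optimal assignment that differs from $\sigma$ at no more than $N^3w$ of the old points. At most $N^2w$ pairs are added.*

*Proof.* We first check that at most $w$ points lose the phase $\sigma(x)$. In a split, each such point contributes $1$ to $L(-\mathbf 1_S)$, which is at most $N^2k$ by (9). In line 3(c), each contributes more than $1/(2N^5)$ to $L(r^q)$, which is at most $N^2\zeta$ by (9). Both counts are at most $w$.

Send these points to any phases left on their lists, and keep $\sigma$ elsewhere. No phase then exceeds its new volume. So Pad is well defined, and its $|P|w$ new points can fill the vacancies. The result is a feasible assignment $\tilde\sigma$.

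Let $Y$ consist of the displaced points and the new points, so that $|Y|\le(N+1)w$. All other points are content at the old optimal prices. Apply Lemma 3.2 with $\Delta=0$. Each point of $Y$ accounts for at most $N$ changed points, itself included. This gives at most $N(N+1)w\le N^3w$ changes. $\square$

We take the assignment of Lemma 3.6 as the new $\sigma$, and move the marks just before the corresponding Prune. A marked phase is then never deleted, as Proposition 3.4 requires.

**Proposition 3.7.** *Algorithm 2 terminates after fewer than $N$ splits, $N^{19}$ refinements and $N^{38}$ calls to Play. Its output differs from an optimal assignment of the input at no more than $m/N^6$ points. The portfolios take $O(m\log^3N)$ steps in total.*

*Proof.* There are at most $N-1$ splits. Consider any finite initial segment of the run with at most $N^{19}$ refinements. The arguments of its calls to Pad sum to at most

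$$N^3k+N^{27}\zeta\le2m/N^{10}.$$

By Lemma 3.6, fewer than $m$ pairs are added, and the marks move at most $2m/N^7\le m/N^6$ times. Each completed refinement deletes at least $b/N^2\ge m/(2N^{18})$ of the at most $2m$ pairs. So at most $4N^{18}$ refinements are completed, and the limit $N^{19}$ is never reached. We also obtain $\sum_xd_x(1+J_x)\le3m$, where the sum includes the added points.

Multiply (4) for the point $x$ by $d_x$, and sum over $x$. Since $\mu_x$ and $R_x$ are positively homogeneous, this gives

$$\tau\sum_{\text{plays}}\ \sum_{x\in X_P}\big(r_{\sigma(x)}(x)-\mu_x(r(x))\big)+\eta\sum_xd_xE_x\le\frac\tau4\sum_{\text{plays}}R(r)+O(m\log N).$$

Every play satisfies (8), with $w=k$ or $w=\zeta$. Hence

$$\frac\tau4\sum_{\text{plays}}R(r)+\eta\sum_xd_xE_x=O(m\log N). \tag{13}$$

Each play has $R(r)\ge2\zeta$, so there are $O(N^{37}\log^2N)<N^{38}$ plays. Thus the algorithm terminates.

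Summing (5) over the points, the number of steps is $O(\log^2N)$ times

$$\sum_xd_x+\sum_xd_xE_x+\tau\sum_{\text{plays}}R(r).$$

By (13), this number is $O(m\log^3N)$.

At the end every list is a singleton, so the output is the final $\sigma$ on the original points. The initial $\sigma$ was optimal for the input, and the marks have moved at most $m/N^6$ times. $\square$

### 3.4 Data structures

It remains to run Algorithm 2 so that a point is visited only when its portfolio takes a step.

**Proposition 3.8.** *For a suitable absolute constant $c$, Algorithm 2 can be implemented in $O(m\log^4N)$ operations whenever $m\ge N^c$.*

*Proof.* Group the points, in order of creation, into blocks of $N^c$. There are $O(m/N^c)$ blocks.

An arc $(j,i)$ of $x$ has the *key* $a_i(x)-a_j(x)$. An arc $(\ell(v),\ell(v'))$ coming from $\Gamma$ carries a *reading* of $c_{v'}-c_v$. The arc from the home slot $v_i$ to $i$ carries a reading of $z_i$. The other arcs carry nothing. Readings are stored in units of $\tau/d_x$, so transfers and resets change them by integers. The algorithm stores only these readings, not the exact clocks and scores.

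Within each block, group the arcs by their ordered pair, by $d_x$, by the kind of reading and, for scores, by the level. Keep each group in a balanced search tree ordered by key. Each node stores the size, the sum of keys, and the smallest and largest reading of its subtree.

Maps of the form $z\mapsto\max(z+\alpha,\beta)$ are monotone and closed under composition. They can therefore be applied lazily to all readings in a range of keys. There are $O(N^3\log N)$ trees per block, each of size $N^{O(1)}$. Insertion, removal, rank and sum queries, range updates and finding an extreme reading each cost $O(\log N)$.

A portfolio step touches $O(1)$ arcs. The number $\Omega$ is a rational with $O(\log N)$ bits, and the choices in line 4 of Algorithm 1 are made from linked lists. An arc that moves to another tree keeps its reading. Thus all steps together cost $O(m\log^4N)$, by Proposition 3.7. We now describe the other tasks.

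*Play.* A play adds $r_i(x)-r_j(x)\in[-1,1]$ to the reading of an arc $(j,i)$, and then lifts the scores. In each tree this increment is a nondecreasing affine function of the key. Round it to a multiple of $1/T$, where $T=2N^{38}$. This requires only comparisons of keys with $O(T)$ thresholds, and $O(T)$ range updates per tree.

Lifting does not enlarge errors. Over the first $N^{38}$ plays, every reading is therefore accurate to half a unit, which is at most $\tau/2$. The proof of Proposition 3.7 applies throughout these plays and shows that there are no others. The readings that trigger Algorithm 1 are found through the stored extremes, and each is charged to the step it causes.

*Prune.* Inspect the smallest and largest key of each tree, and inspect a tree again whenever it changes. Apart from the first pass, the work is charged to steps.

*The set $S$.* We have

$$G(-\mathbf 1_S)=\sum_{i\in S}\Big(V_i-\sum_x\frac{\nu_i(x)}{M_x}\Big)+\sum_x\frac{\#\{\text{arcs of }x\text{ from }S\text{ to }P\setminus S\}}{9M_x}.$$

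The second sum is $R(-\mathbf 1_S)$. The coefficients are obtained from running totals and tree sizes. This is a modular function plus a directed cut function. It is minimized over nonempty proper subsets by at most $N^2$ minimum cut computations on at most $N+2$ nodes.

*The anchor.* We need two order statistics from the union of the trees of each pair. Break ties by the identity of the arc. Take the median of the remaining keys in each tree, and then the median of these, weighted by the numbers of remaining keys. Its rank lets us discard at least a quarter of the remaining keys. After $O(\log N)$ passes there are fewer keys than blocks, and linear time selection finishes.

*The vector $q$.* Write $q=p+s\xi$ with $\xi\in[0,1]^P$. Up to an additive constant,

$$G(r^q)=\sum_{x\in X_P}(\mu_x+R_x)(r^q(x))+\tfrac12\sum_{i\in P}V_i\xi_i.$$

This is a convex function of $\xi$ that does not involve $\sigma$. One subgradient is $(V-u)/2$, where $u$ is the volume vector of the fractional assignment described before (3). Its norm is at most $2m$. Both $u$ and $sR(r^q)$ are computed with $O(1)$ queries per tree.

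For an $L_0$-Lipschitz convex function on a convex set of diameter $\rho$, the average of $T'$ projected subgradient iterates, with step size of order $\rho/(L_0\sqrt{T'})$, is within $O(\rho L_0/\sqrt{T'})$ of the minimum [4, Theorem 3.2]. Take $T'=N^{76}$ and a rational step size. The iterates are word-size rationals, and the error is $O(mN^{-37.5})\le\zeta$. By (12), the result satisfies $G(r^q)\le\zeta$.

By Proposition 3.7, the work in these five tasks that is not charged to steps amounts to at most $N^{c'}$ tree operations per block over the whole run. For large $N$, the constant $c'$ does not depend on $c$. Taking $c=\max(c',40)$ makes the total cost of this work $O(m\log N)$. $\square$

### 3.5 Upper and lower volume bounds

*Proof of Theorem 3.1.* First consider equality constraints. While the instance has at least $N^c$ pairs, run Algorithm 2 and apply Lemma 3.3 with $H=\lfloor m/N^6\rfloor$. Fix the points outside $X'$ according to $\tilde\sigma$, and subtract them from the volumes. The remaining instance is feasible, and any optimal solution of it completes an optimal assignment. It has at most $N^5H\le m/N$ pairs.

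The costs of these stages form a geometric series with sum $O(m\log^4N)$. Once fewer than $N^c$ pairs remain, the Hungarian method [11] finishes in $N^{O(1)}$ operations.

Now consider (1), with concave rewards $f_i$ that may be zero. Lower each $U_i$, if necessary, to the number of lists containing $i$, so that $\sum_iU_i\le m$. Add a phase $0$ with volume $n-\sum_iB_i$, and give phase $i$ the volume $U_i$. For each $i$ and each integer $l$ with $B_i<l\le U_i$, add a *placeholder* point with list $\{0,i\}$ and coefficients

$$a_i=0,\qquad a_0=f_i(l)-f_i(l-1).$$

The new instance has equality constraints and at most $3m$ pairs.

Its feasible assignments restrict on $X$ to exactly the feasible assignments of (1). If $v$ points of $X$ lie in phase $i$, then $v-B_i$ placeholders of $i$ lie in phase $0$. By concavity, the best choice of these placeholders earns $f_i(v)-f_i(B_i)$. So the two optimal values differ by a constant, and an optimal assignment of the new instance solves the old one.

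Finally, suppose the $f_i$ vanish. For the unperturbed coefficients, the condition that every point be content reduces in $O(m+N^2)$ operations to $O(N^2)$ difference constraints on the prices. Bellman–Ford gives a solution $\bar p$ with $\bar p_0=0$. If $\bar p_i>0$, no placeholder lies in phase $i$, so it holds $U_i$ points of $X$. If $\bar p_i<0$, all its placeholders lie in phase $i$, so it holds $B_i$ points of $X$. Take $p_i=\max(\bar p_i,0)$ and $t_i=\max(-\bar p_i,0)$. $\square$

## 4 Curvature Flow and Semi-Supervised Learning

Theorem 3.1 can replace the auctions in Algorithms 2 and 5 of [9]. On a uniform periodic grid with equal surface tensions, the coefficients come from $N$ convolutions, which cost $O(nN\log n)$ by the fast Fourier transform. A time step with exact constrained thresholding then costs $O(nN(\log n+\log^4N)+N^{O(1)})$.

On a graph whose symmetric weight matrix $W$ has $e_W$ nonzero entries, one may take $a_i(x)=\sum_{y\in\Sigma_i}W(x,y)$, where $\Sigma$ is the current partition. Training points are given one-element lists. If the volume bounds are feasible, a step costs $O(e_W+nN\log^4N+N^{O(1)})$.

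## 5 Conclusion

Volume constrained thresholding can be carried out exactly and deterministically, for arbitrary real coefficients, in a number of operations linear in the number of points. Apart from an additive polynomial in $N$, the overhead over reading the input is $O(\log^4N)$.

We have not optimized the additive term. Its degree in our proof exceeds $100$, and we do not claim a practical advantage over [9] or [10]. Lowering this degree, and deciding whether the factor $\log^4N$ can be removed for real coefficients, are left open.

## References

[1] A. Bernstein, M. Probst Gutenberg, and T. Saranurak. Deterministic decremental reachability, SCC, and shortest paths via directed expanders and congestion balancing. In *FOCS*, 2020.

[2] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In *FOCS*, 2023.

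[3] U. Brenner. A faster polynomial algorithm for the unbalanced Hitchcock transportation problem. *Operations Research Letters*, 36, 2008.

[4] S. Bubeck. Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning*, 8, 2015.

[5] S. Esedoḡlu and F. Otto. Threshold dynamics for networks with arbitrary surface tensions. *Communications on Pure and Applied Mathematics*, 68, 2015.

[6] B. Ghosh, F. T. Leighton, B. M. Maggs, S. Muthukrishnan, C. G. Plaxton, R. Rajaraman, A. W. Richa, R. E. Tarjan, and D. Zuckerman. Tight analyses of two local load balancing algorithms. *SIAM Journal on Computing*, 29, 1999.

[7] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32, 1998.

[8] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43, 2006.

[9] M. Jacobs, E. Merkurjev, and S. Esedoḡlu. Auction dynamics: A volume constrained MBO scheme. *Journal of Computational Physics*, 354, 2018.

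[10] F. Krämer and T. Laux. An efficient volume-preserving MBO scheme for data clustering and classification. arXiv:2412.17694, 2024.

[11] H. W. Kuhn. The Hungarian method for the assignment problem. *Naval Research Logistics Quarterly*, 2, 1955.

[12] R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, and D. A. Spielman. Sparsified Cholesky and multigrid solvers for connection Laplacians. In *STOC*, 2016.

[13] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108, 1994.

[14] B. Merriman, J. K. Bence, and S. J. Osher. Diffusion generated motion by mean curvature. In *Proceedings of the Computational Crystal Growers Workshop*. AMS, 1992.

[15] É. Tardos. A strongly polynomial minimum cost circulation algorithm. *Combinatorica*, 5, 1985.

[16] T. Tokuyama and J. Nakano. Efficient algorithms for the Hitchcock transportation problem. *SIAM Journal on Computing*, 24, 1995.

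[17] T. Tokuyama and J. Nakano. Geometric algorithms for the minimum cost assignment problem. *Random Structures & Algorithms*, 6, 1995.

[18] A. Wice. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.

[19] E. Zemel. An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems. *Information Processing Letters*, 18, 1984.
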